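\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp Conditions for Unique Equilibria in Network-Constrained Markets with a System Operator and Concave Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Cournot producers with convex, strictly increasing costs who sell in markets joined by lines of finite capacity. Simultaneously, a system operator chooses the line flows to maximize the Walrasian welfare. Como, Fagnani, Massai, and Vanelli proved that this game has an essentially unique Nash equilibrium when the inverse demand functions are affine. We extend their uniqueness theorem within the class of differentiable, concave, strictly decreasing inverse demands.

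Suppose that each market has at most $\nu$ producers with non-separable costs. Then uniqueness holds on every network if each inverse demand, raised to the power $q_\nu=(\sqrt{\nu+1}+3)/(\sqrt{\nu+1}-1)$, is convex where prices are positive. The condition is exact: every concave inverse demand that violates it yields two equilibria in some such game whose other markets are affine. For substitutable costs, such as convex costs of total output, we determine when no curvature condition is needed. A grid guarantees uniqueness for all such games if and only if its feasible net imports form a base polytope. Under DC load flow, a given pattern of market access guarantees uniqueness for all line capacities if and only if any two markets of the same producer are joined by a single path.
\end{abstract}

\section{Introduction}
Oligopoly models on networks are used to predict prices and congestion in electricity markets and to compare market rules. Such predictions are hard to interpret unless the equilibrium is unique. Uniqueness is delicate when a producer's cost couples its sales in several markets \cite{BGK}, and a transmission grid couples the same markets a second time.

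Como, Fagnani, Massai, and Vanelli \cite{CFMV}, building on \cite{CBW}, study a game with both couplings. Producers choose quantities, while a system operator (SO) moves the good over a capacitated grid. Their Theorem 1 gives an equilibrium for convex costs and concave inverse demands. Their Theorem 2 shows that, with Walrasian welfare and \emph{affine} inverse demands, the game has a concave exact potential and an essentially unique equilibrium. This paper asks how far the uniqueness statement extends inside the class covered by the existence theorem. We keep the Walrasian welfare throughout, and our uniqueness results assume that inverse demands are differentiable at positive prices.

Our first contribution is an exact condition on the demand, valid for all networks and all convex, strictly increasing costs. Let $\nu\ge1$ bound the number of producers with non-separable costs in any one market, and put
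\begin{equation}\label{q}
q_\nu=\frac{\sqrt{\nu+1}+3}{\sqrt{\nu+1}-1}\,.
\end{equation}
Thus $q_1=5+4\sqrt2$, $q_3=5$, $q_8=3$, and $q_{24}=2$. The equilibrium is essentially unique if the $q_\nu$-th power of each inverse demand is convex at positive prices (Theorem \ref{th:unique}). Affine demand is the case in which the first power is already convex. Conversely, each concave inverse demand that fails this test produces two equilibria when it is combined with suitable affine markets, costs, and capacities. This happens on every grid topology with at least two markets (Theorem \ref{th:sharp}).

Our second contribution concerns substitutable costs, which include convex costs of total output. A grid guarantees uniqueness for all such costs, all patterns of market access, and all differentiable concave demands exactly when its set of feasible net imports is a base polytope (Theorem \ref{th:base}). This covers all grids on which the SO routes flows freely. Under Kirchhoff's second law the guarantee can fail. For a given pattern of access, it holds for all capacities exactly when any two markets of the same producer are joined by a single path (Theorem \ref{th:dc}).

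\subsubsection*{Related work}
Cournot models with an operator or an arbitrageur on a DC network are analyzed for affine demand in \cite{MHP,CBW,CFMV}. Hobbs and Pang \cite{HP} show that kinks in the demand, such as price caps, can destroy uniqueness. Krebs, Schewe, and Schmidt \cite{KSS} contrast trees with meshed grids for competitive equilibria. The multiplicity in our Theorem \ref{th:dc} comes from market power and occurs with differentiable demand.

Without a SO, Abolhassani et al.\ \cite{ABHMS} obtain uniqueness from monotonicity of marginal revenues. Harks \cite{H1}, extending \cite{ABJS}, finds the exact curvature condition for uniqueness in atomic splittable congestion games, for cost classes closed under positive affine transformations. For a concave inverse demand $\Phi$ and $n\ge2$ producers, his bound reads
\begin{equation}\label{harks}
z\,|\Phi''(z)|\le\frac{2(n+1)}{n-1}\,|\Phi'(z)|\,.
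\end{equation}
Hajiaghayi and Mahdavi \cite{HM} derive complexity thresholds for network Cournot games from it. The bound relies on individual sales adding up to the consumption $z$. Once a SO can export, this is no longer so, and Example \ref{ex:quad} shows that \eqref{harks} does not then imply uniqueness. We control sales through the positivity of marginal costs, and we prove monotonicity in the space of prices. Writing a producer's output as a function of the market aggregate is a classical device \cite{SY}. Conditions on powers of demand functions are familiar for a single market \cite{AR,E}.

Bimpikis, Ehsani, and \.Ilk{\i}l{\i}\c{c} \cite{BEI} treat concave demand and costs of total output without a SO. For congestion games, uniqueness with arbitrary convex costs is known on parallel links \cite{ORS}, on nearly parallel networks \cite{RS}, and on polymatroids \cite{HT,H2}. The sufficiency half of Theorem \ref{th:base} adapts the comparison argument of \cite{ORS,H2}, together with exchange arguments from discrete convex analysis \cite{M}. The necessity half and Theorem \ref{th:dc} address the interaction of producers with a welfare-maximizing operator, which those models do not contain.

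\subsubsection*{Structure of the paper and notation}
Section \ref{sec:model} recalls the model. Section \ref{sec:curv} proves the condition on the demand and its sharpness. Section \ref{sec:grid} proves the two characterizations of networks, and Section \ref{sec:end} concludes.

We write $e_j$ for the $j$-th unit vector, $\one$ for the all-one vector, $v\cdot w$ for the inner product, and $[s]_+=\max\{s,0\}$. For a set of indices $\mc U$, we put $v(\mc U)=\sum_{j\in\mc U}v_j$.

\section{Model and problem statement}\label{sec:model}
\subsection{Market network}
The model is that of \cite{CFMV}. There are producers $\mc N=\{1,\dots,n\}$, markets $\mc M=\{1,\dots,m\}$, and $l$ links. A matrix $A$ in $\{0,1\}^{n\times m}$ specifies the nonempty set $\mc M_i=\{j:A_{ij}=1\}$ of markets open to producer $i$. The incidence matrix $B$ has a column $e_j-e_h$ for each link oriented from market $h$ to market $j\ne h$. We denote by $\mc G$ the undirected graph on $\mc M$ obtained by merging parallel links, and we assume that it is connected.

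Given capacities $c^-,c^+$ in $\R^l_+$ and a matrix $H$ with $BH=B$, the SO picks a vector in
$$\mc Y=\{y\in\R^l:\,-c^-\le Hy\le c^+\}\,.$$
This induces the flow $f=Hy$ and the \emph{net imports} $r=Bf=By$. The feasible net imports form the polytope
$$\mc R=\{Bf:\,f\in\operatorname{Im}H,\ -c^-\le f\le c^+\}\,,$$
whose elements are zero-sum. We call $(B,c^-,c^+,H)$ the \emph{grid} and $(A,B,c^-,c^+,H)$ the \emph{market network}.

If $H=I$, the SO routes flows freely. Under \emph{DC load flow}, $H=DB^\top L^\dagger B$, where $D$ is a positive diagonal matrix of susceptances and $L^\dagger$ is the pseudo-inverse of $L=BDB^\top$. Then $\operatorname{Im}H=\operatorname{Im}(DB^\top)$ consists of the flows $f$ for which $D^{-1}f$ has zero signed sum along every cycle. If link $k$ joins $h$ and $j$, the flow that it carries from $h$ to $j$ is
\begin{equation}\label{dcflow}
D_{kk}\,r\cdot L^\dagger(e_j-e_h)\,.
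\end{equation}

\subsection{Producers and system operator}
Producer $i$ chooses $x_i$ in $\mc A_i=\{v\in\R^m_+:v_j=0\text{ for }j\notin\mc M_i\}$. The consumption vector is $z=\sum_ix_i+By$. As in \cite{CFMV}, its entries are not required to be nonnegative. The price in market $j$ is $p_j=\Phi_j(z_j)$.

\begin{definition}
In the \emph{network Cournot game with a SO} (NCGSO), the producers and the SO move simultaneously and maximize, respectively,
$$u_i=\sum_{j}x_{ij}\Phi_j(z_j)-\Psi_i(x_i)\,,\qquad
u_0=\sum_j\int_0^{z_j}\Phi_j(s)\,\mathrm ds-\sum_i\Psi_i(x_i)\,.$$
The equilibrium is \emph{essentially unique} if a pure Nash equilibrium $(x,y)$ exists and all of them have the same $x$ and the same $By$.
\end{definition}

Every NCGSO in this paper, including those in the counterexamples, satisfies the following assumption.

\begin{assumption}\label{ass}
(i) Each cost $\Psi_i:\mc A_i\to\R_+$ is continuous, convex, and strictly increasing in each variable $x_{ij}$ with $j$ in $\mc M_i$, and $\Psi_i(0)=0$.

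(ii) Each inverse demand $\Phi_j:\R\to\R$ is concave and strictly decreasing, and vanishes at some $\bar z_j>0$.
\end{assumption}

By \cite[Theorem 1]{CFMV}, a pure Nash equilibrium exists under Assumption \ref{ass}. It remains to decide when it is essentially unique.

\subsection{Classes of demands and costs}
\begin{definition}
An inverse demand $\Phi_j$ is called \emph{differentiable} if it is differentiable on $(-\infty,\bar z_j)$. For $q\ge1$, it is \emph{$q$-convex} if $\Phi_j^{\,q}$ is convex on $(-\infty,\bar z_j)$.
\end{definition}

Affine functions are $q$-convex for every $q\ge1$. A $q$-convex inverse demand is differentiable, since at a kink of $\Phi_j$ the slope of $\Phi_j^{\,q}$ would jump downward. For twice differentiable functions, $q$-convexity means that $\Phi_j|\Phi_j''|\le(q-1)(\Phi_j')^2$ at positive prices.

\begin{definition}
A cost is \emph{pooled} if $\Psi_i(v)=C(\one\cdot v)+\sum_jC_j(v_j)$ for convex functions $C$ and $C_j$ of one variable. It is \emph{separable} if one can take $C=0$.
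\end{definition}

We write $\mu\in\partial\Psi_i(v)$ if $\Psi_i(w)\ge\Psi_i(v)+\mu\cdot(w-v)$ for all $w$ in $\mc A_i$. This relation does not involve the entries of $\mu$ outside $\mc M_i$, and it is preserved when an entry $\mu_j$ with $v_j=0$ is lowered. For $\mu\in\partial\Psi_i(v)$ and $\tilde\mu\in\partial\Psi_i(\tilde v)$,
\begin{equation}\label{sub}
(\tilde\mu-\mu)\cdot(\tilde v-v)\ge0\,,\qquad\text{and}\qquad v_j>0\ \Rightarrow\ \mu_j>0\,.
\end{equation}
The second property follows by taking $w=v-v_je_j$.

\section{Uniqueness of equilibria and curvature of the demand}\label{sec:curv}
In this section, costs and networks are arbitrary. We rewrite the equilibrium conditions in terms of prices, prove uniqueness, and then show that the hypothesis on the demand cannot be weakened.

\subsection{Equilibrium conditions}
For $p$ in $\R^m$, let $\mc F(p)=\argmax_{r\in\mc R}p\cdot r$. Adding a multiple of $\one$ to $p$ does not change $\mc F(p)$. As a function of $r$, the utility of the SO is concave and continuously differentiable, and its gradient is the price vector. Hence the SO plays a best response if and only if $By\in\mc F(p)$.

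\begin{lemma}\label{lem:foc}
Let a configuration $(x,y)$ have consumptions $z$ and prices $p$, with $By\in\mc F(p)$. Let $-b_j$ be a supergradient of $\Phi_j$ at $z_j$. If the marginal revenues satisfy $(p_j-b_jx_{ij})_j\in\partial\Psi_i(x_i)$ for every $i$, then $(x,y)$ is a Nash equilibrium.
\end{lemma}
\begin{proof}
Since $b_j>0$, every $w$ in $\mc A_i$ satisfies
$$w_j\Phi_j(z_j+w_j-x_{ij})\le w_j\big(p_j-b_j(w_j-x_{ij})\big)\le x_{ij}p_j+(p_j-b_jx_{ij})(w_j-x_{ij})\,.$$
Summing over $j$ shows that a deviation to $w$ raises the revenue by at most $\Psi_i(w)-\Psi_i(x_i)$.
\end{proof}

Suppose now that the inverse demands are differentiable. Let $Z_j=\Phi_j^{-1}$ be the demand function. It is concave and strictly decreasing on the open interval $\mc P_j=\Phi_j(\R)$. Put $\mc P=\prod_j\mc P_j$ and $Z(p)=(Z_j(p_j))_j$. For $s$ in $\mc P_j$, define
$$\beta_j(s)=-\Phi_j'(Z_j(s))\quad\text{if }s>0\,,\qquad\beta_j(s)=\lim_{t\downarrow0}\beta_j(t)\quad\text{if }s\le0\,.$$
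The function $\beta_j$ is finite, positive, continuous, and nonincreasing. The \emph{supply} of producer $i$ at prices $p$ in $\mc P$ is
$$S_i(p)=\argmax_{v\in\mc A_i}\Big\{p\cdot v-\frac12\sum_j\beta_j(p_j)v_j^2-\Psi_i(v)\Big\}\,.$$
The objective is continuous and strongly concave, so $S_i(p)$ is a single point. It is characterized by
\begin{equation}\label{supply}
v=S_i(p)\iff\big(p_j-\beta_j(p_j)v_j\big)_j\in\partial\Psi_i(v)\,.
\end{equation}
By \eqref{sub},
\begin{equation}\label{markup}
S_{ij}(p)>0\quad\Rightarrow\quad\beta_j(p_j)S_{ij}(p)<p_j\,.
\end{equation}

\begin{lemma}\label{lem:prices}
Let the inverse demands be differentiable. A configuration $(x,y)$ with prices $p$ is a Nash equilibrium if and only if $By\in\mc F(p)$ and $x_i=S_i(p)$ for all $i$. In particular, equilibria with the same prices have the same $x$ and $By$.
\end{lemma}
\begin{proof}
At an equilibrium, $x_{ij}=0$ whenever $p_j\le0$, since otherwise leaving market $j$ would lower the cost without lowering the revenue. So the revenue of producer $i$ in each market $j$ has derivative $\mu_j=p_j-\beta_j(p_j)x_{ij}$, one-sided if $x_{ij}=0$. For $w$ in $\mc A_i$, the deviation to $x_i+t(w-x_i)$ raises the cost by at most $t(\Psi_i(w)-\Psi_i(x_i))$. Letting $t\downarrow0$ gives $\mu\in\partial\Psi_i(x_i)$, that is, $x_i=S_i(p)$.

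Conversely, if $x_i=S_i(p)$, then $x_{ij}=0$ whenever $p_j\le0$ by \eqref{markup}, and Lemma \ref{lem:foc} applies. The last claim follows from $By=Z(p)-\sum_iS_i(p)$.
\end{proof}

\subsection{Monotone excess supply and unique Nash equilibrium}
The map $S_i$ need not be monotone. The next lemma bounds its failure to be monotone by a fixed multiple of the consumers' response. For $p$ and $\tilde p$ in $\mc P$, write
$$\pi=\tilde p-p\,,\qquad W_j=\pi_j\big(Z_j(p_j)-Z_j(\tilde p_j)\big)\,.$$
Then $W_j\ge0$, with equality only if $\pi_j=0$.

\begin{lemma}\label{lem:key}
Let $\kappa>0$, and let $\Phi_j$ be $(1+\kappa)$-convex for all $j$ in $\mc M_i$. Then
\begin{equation}\label{key}
\pi\cdot\big(S_i(\tilde p)-S_i(p)\big)\ge-\frac{\kappa^2}{8(2+\kappa)}\sum_{j\in\mc M_i}W_j\,,
\end{equation}
and the inequality is strict unless $\pi$ vanishes on $\mc M_i$.
\end{lemma}
\begin{proof}
All indices $j$ in this proof range over $\mc M_i$. If $\pi$ vanishes there, both sides are zero, so assume that it does not.

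The derivative of $\Phi_j^{1+\kappa}$ is $-(1+\kappa)\Phi_j^\kappa\,\beta_j(\Phi_j)$. Hence $s^\kappa\beta_j(s)$ is nondecreasing for $s>0$, and
$$(s/\tilde s)^\kappa\beta_j(s)\le\beta_j(\tilde s)\le\beta_j(s)\,,\qquad0<s<\tilde s\,.$$
Thus $\beta_j$ is locally Lipschitz at positive prices, and
\begin{equation}\label{slope}
0\le-s\beta_j'(s)\le\kappa\beta_j(s)
\end{equation}
at every $s>0$ where the derivative exists. Since $\beta_j$ is also monotone, continuous, and constant for $s\le0$, it is absolutely continuous on compact intervals.

For $t$ in $[0,1]$, put $p(t)=p+t\pi$, $v(t)=S_i(p(t))$, $b_j(t)=\beta_j(p_j(t))$, and $z_j(t)=Z_j(p_j(t))$. Let $\Delta$ denote the increment from $t$ to $\tilde t$. By \eqref{sub} and \eqref{supply},
\begin{equation}\label{increment}
\sum_jb_j(\tilde t)(\Delta v_j)^2\le\sum_j\Delta v_j\,\big(\Delta p_j-v_j(t)\Delta b_j\big)\,.
\end{equation}
On $[0,1]$ the $b_j$ are bounded away from zero, and $v$ is bounded by \eqref{markup}. So $\|\Delta v\|$ is at most a constant times $\|\Delta p\|+\|\Delta b\|$, and $v$ is absolutely continuous. The $z_j$ are Lipschitz, because the $Z_j$ are concave.

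Fix $t$ in $(0,1)$ at which $v$, $b$, and $z$ are differentiable, and let $\mc J=\{j:v_j(t)>0\}$. For $j\notin\mc J$, the function $v_j$ has a minimum at $t$, so $\dot v_j=0$. For $j\in\mc J$, we have $p_j(t)>0$, and \eqref{slope} and \eqref{markup} give
$$-v_j\dot b_j=a_j\pi_j\,,\qquad0\le a_j\le\kappa\,\frac{b_jv_j}{p_j(t)}<\kappa\,,$$
where we take $a_j=0$ if $\pi_j=0$. Dividing \eqref{increment} by $(\tilde t-t)^2$ and passing to the limit yields
$$\sum_{j\in\mc J}b_j\dot v_j^2\le\sum_{j\in\mc J}(1+a_j)\pi_j\dot v_j\,.$$
Let $a<\kappa$ be the largest $a_j$, or zero if $\mc J$ is empty. Since $|a_j-a/2|\le a/2$, completing the square gives
$$\Big(1+\frac a2\Big)\pi\cdot\dot v\ \ge\ \sum_{j\in\mc J}\Big(b_j\dot v_j^2-\Big(a_j-\frac a2\Big)\pi_j\dot v_j\Big)\ \ge\ -\frac{a^2}{16}\sum_{j\in\mc J}\frac{\pi_j^2}{b_j}\,.$$

Put $V(t)=-\sum_j\pi_j\dot z_j$. Its terms are nonnegative and equal $\pi_j^2/b_j$ for $j$ in $\mc J$. Moreover $V(t)>0$, because a concave strictly decreasing function on an open interval has a negative derivative wherever it has one. Therefore
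$$\pi\cdot\dot v\ge-\frac{a^2}{8(2+a)}V(t)>-\frac{\kappa^2}{8(2+\kappa)}V(t)$$
for almost every $t$. Integrating over $[0,1]$ proves \eqref{key} with strict inequality.
\end{proof}

We can now prove the main result. Let $E(p)=\sum_iS_i(p)-Z(p)$ be the excess supply.

\begin{theorem}\label{th:unique}
Consider a NCGSO on any market network, satisfying Assumption \ref{ass}, with differentiable inverse demands. Let $\nu\ge1$ be an integer. Suppose that each market is open to at most $\nu$ producers with non-separable costs, and that $\Phi_j$ is $q_\nu$-convex in every market open to at least one such producer. Then
\begin{equation}\label{mono}
(\tilde p-p)\cdot\big(E(\tilde p)-E(p)\big)>0\qquad\text{for all }p\ne\tilde p\text{ in }\mc P\,.
\end{equation}
The Nash equilibrium is essentially unique, and its price vector is the only solution of $-E(p)\in\mc F(p)$.
\end{theorem}
\begin{proof}
If $\Psi_i$ is separable, then $S_{ij}$ depends only on $p_j$, and it is nondecreasing. Indeed, a higher price together with a lower quantity would give a strictly higher value of $p_j-\beta_j(p_j)v_j$, contradicting the monotonicity of $\partial C_j$. So $\pi\cdot(S_i(\tilde p)-S_i(p))\ge0$ for these producers.

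Let $\mc N_0$ be the set of the other producers. The number $\kappa=q_\nu-1=4/(\sqrt{\nu+1}-1)$ satisfies $\kappa^2/(8(2+\kappa))=1/\nu$. Lemma \ref{lem:key} then gives
$$\pi\cdot\big(E(\tilde p)-E(p)\big)\ \ge\ \sum_{j\in\mc M}W_j-\frac1\nu\sum_{i\in\mc N_0}\sum_{j\in\mc M_i}W_j\ \ge\ 0\,.$$
Take a market $j$ with $\pi_j\ne0$. If it is open to a producer in $\mc N_0$, the first inequality is strict. Otherwise the second one is. This proves \eqref{mono}.

By Lemma \ref{lem:prices}, the equilibrium price vectors are exactly the solutions of $-E(p)\in\mc F(p)$. For two solutions, the definition of $\mc F$ gives $\pi\cdot(E(\tilde p)-E(p))\le0$. Hence they coincide, and Lemma \ref{lem:prices} completes the proof.
\end{proof}

\begin{remark}
With affine demands and $\nu=n$, Theorem \ref{th:unique} gives the uniqueness statement of \cite[Theorem 2]{CFMV}. The exact potential of that theorem does not extend in general. For twice differentiable demands, differentiate $u_i-u_0$ along a feasible direction $\rho$ of the net imports and then with respect to $x_{ij}$. The result is $x_{ij}\Phi_j''(z_j)\rho_j$, which must vanish in an exact potential game. Property \eqref{mono} takes the place of the concavity of the potential.
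\end{remark}

\subsection{Sharpness of the condition}
We first extract two operating points from any inverse demand that violates the hypothesis.

\begin{lemma}\label{lem:points}
Let $\Phi$ satisfy Assumption \ref{ass}(ii) and not be $(1+\kappa)$-convex, where $\kappa=4\eps>0$. Let $b(s)$ be minus its right derivative, and let $\lambda>0$. There exist $z_1$ in $\R$ and $\zeta_1,\xi>0$ such that the numbers
$$p_1=\Phi(z_1)\,,\qquad\pi_1=\Phi(z_1-\zeta_1)-p_1\,,\qquad\mu_1=p_1-b(z_1)\xi\,,$$
$$g_1=p_1+\pi_1-b(z_1-\zeta_1)(\xi+\eps\zeta_1)-\mu_1$$
satisfy $\mu_1>0$ and $0<(1+3\eps)\pi_1<g_1<\lambda p_1$.
\end{lemma}
\begin{proof}
The right derivative $-(1+\kappa)\Phi^\kappa b$ of $\Phi^{1+\kappa}$ is not nondecreasing at positive prices. So there is a compact interval, on which $\Phi>0$, such that $\Phi^\kappa b$ is strictly larger at the right endpoint than at the left one. The same holds for $\Phi^{\hat\kappa}b$ with some $\hat\kappa>\kappa$. This property passes to one of the two halves of the interval. Repeated bisection gives an interval $[z_1-\zeta_1,z_1]$ that has it, with $\pi_1/p_1$ as small as we wish.

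Write $b=b(z_1)$ and $\tilde b=b(z_1-\zeta_1)$. Then $\tilde b/b<(1+\pi_1/p_1)^{-\hat\kappa}$, so that $(b-\tilde b)p_1/b>\kappa\pi_1$ once $\pi_1/p_1$ is small. We may thus choose $0<\xi<p_1/b$ with $\kappa\pi_1<(b-\tilde b)\xi<2\kappa\pi_1$. In particular $\mu_1>0$. Concavity gives $0<\tilde b\zeta_1\le\pi_1$. Hence
$$g_1=\pi_1+(b-\tilde b)\xi-\eps\tilde b\zeta_1$$
lies strictly between $(1+3\eps)\pi_1$ and $(1+2\kappa)\pi_1$. The latter is below $\lambda p_1$ when $\pi_1/p_1$ is small.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $\nu\ge1$ be an integer, and let $\Phi$ satisfy Assumption \ref{ass}(ii) without being $q_\nu$-convex. There is a NCGSO satisfying Assumption \ref{ass} that has two Nash equilibria with different prices, in which $\Phi_1=\Phi$, the other inverse demands are affine, and only $\nu$ producers have access to more than one market. With suitable capacities, such a game exists:
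\begin{enumerate}
\item[(i)] for every connected $B$ with $m\ge2$ and every $H$ with $BH=B$;
\item[(ii)] with pooled costs, on a triangle under DC load flow with suitable susceptances.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\sigma=\sqrt{\nu+1}$ and $\eps=1/(\sigma-1)$. Then $q_\nu=1+4\eps$ and
\begin{equation}\label{ident}
\nu\eps=\sigma+1\,,\qquad\sigma(1+3\eps)=(\sigma+2)(1+\eps)\,.
\end{equation}
Apply Lemma \ref{lem:points} with $\lambda=1/\sigma$. We build two configurations, in which market 1 consumes $z_1$ and $z_1-\zeta_1$, and verify them by Lemma \ref{lem:foc}.

To balance production and consumption we use \emph{fixed suppliers}. Consider a market with affine inverse demand of slope $-b$, whose prices in the two configurations are $0<p^-<p^+$, in either order. A fixed supplier sells only there and has cost
$$p^-w/2+(p^+-p^-)[w-\xi_0]_+\,,\qquad\xi_0=p^-/(2b)\,.$$
At both prices, its marginal revenue at $\xi_0$ is a subgradient of its cost. We let it sell $\xi_0$ in both configurations.

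(i) For a small $\delta>0$, put $\zeta_j=\delta$ for $j\ge3$ and define $\zeta_2$ by $\sigma\zeta_2=(\sigma+2)\zeta_1+(m-2)\delta$. For $j\ge2$, let $\Phi_j(s)=p_1-\pi_1(s-z_j)/\zeta_j$, with $z_j$ to be chosen. The consumption vectors are $z$ and $z-\zeta$, so the price vectors are $p_1\one$ and $(p_1+\pi_1)\one$.

Take $\nu$ identical producers with access to markets 1 and 2. In the two configurations each sells, respectively,
$$v=(\xi,\eps\zeta_2)\,,\qquad\tilde v=(\xi+\eps\zeta_1,0)\,.$$
Their marginal revenues are $\mu=(\mu_1,p_1-\eps\pi_1)$ and $\mu+g$, where $g=(g_1,(1+\eps)\pi_1)$. Both $\mu$ and $g$ are positive, since $\eps\pi_1<g_1<p_1$. By \eqref{ident}, as $\delta\downarrow0$,
$$\eta:=g\cdot(\tilde v-v)=\eps\big(g_1\zeta_1-(1+\eps)\pi_1\zeta_2\big)\ \longrightarrow\ \eps\zeta_1\big(g_1-(1+3\eps)\pi_1\big)>0\,.$$
Fix $\delta$ with $\eta>0$. The cost
$$\Psi(w)=\mu\cdot w+\frac1{2\eta}\,[g\cdot(w-v)]_+^2$$
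satisfies Assumption \ref{ass}(i), and its gradient is $\mu$ at $v$ and $\mu+g$ at $\tilde v$.

Add so many fixed suppliers in market 2 that we can choose $z_j>\zeta_j$ for $j\ge2$ with $\one\cdot z$ equal to the total output of the first configuration. In the second configuration, total output is lower by
$$\nu\eps(\zeta_2-\zeta_1)=(\sigma+1)(\zeta_2-\zeta_1)=\one\cdot\zeta\,.$$
So the required net imports are zero-sum in both. They are therefore in the range of $B$, and they are feasible for large capacities. They are optimal for the SO because prices are uniform.

(ii) Give the lines $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$ the susceptances $\sigma$, $2$, and $1$. Put
$$\pi_2=\frac{g_1}{1+\eps}\,,\qquad\pi_3=\frac{(\sigma+2)\pi_1-\sigma\pi_2}2\,.$$
Lemma \ref{lem:points} and \eqref{ident} give $-p_1/2<\pi_3<0$. Let
$$\Phi_2(s)=p_1-\pi_2(s-z_2)/\zeta_1\,,\qquad\Phi_3(s)=p_1+\pi_3(s-z_3)/(2\zeta_1)\,.$$
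The consumption vectors are $z$ and $z+\zeta_1(-1,-1,2)$, so the price vectors are $p_1\one$ and $p_1\one+\pi$.

The $\nu$ producers now sell $v=(\xi,\eps\zeta_1)$ and $\tilde v=(\xi+\eps\zeta_1,0)$ in markets 1 and 2. Their marginal revenues are the positive vector $\mu=(\mu_1,p_1-\eps\pi_2)$ and $\mu+g_1\one$. Since $\one\cdot v=\one\cdot\tilde v$, these are subgradients at $v$ and $\tilde v$ of the pooled cost $\mu\cdot w+g_1[\one\cdot(w-v)]_+$.

If $r$ denotes the net imports of the first configuration, those of the second are $r+\rho$, where
$$\rho=\zeta_1(-\sigma-2,\sigma,2)=-\zeta_1Le_1\,.$$
By \eqref{dcflow}, the flow from market 3 to market 2 is $\theta\cdot r$, with $\theta=L^\dagger(e_2-e_3)$. We have $\theta_2>\theta_3$ and $\theta\cdot\rho=0$, so $\one$ and $\theta$ span the plane orthogonal to $\rho$. Since $\pi\cdot\rho=0$ and $\pi_2>\pi_3$, the vector $\pi$ is a multiple of $\one$ plus a positive multiple of $\theta$.

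Set $z_3=1$, add fixed suppliers in market 3, and choose $z_2$ so that $r$ is zero-sum. Each supplier adds $\xi_0(e_2-e_3)$ to $r$. With enough of them, $z_2>\zeta_1$ and $\theta\cdot r>0$. Give line $\{2,3\}$ the capacity $\theta\cdot r$ in both directions, and give the other lines large capacities. Then $r\in\mc R=\mc F(p_1\one)$ and $r+\rho\in\mc F(\theta)=\mc F(p_1\one+\pi)$.
\end{proof}

\begin{corollary}\label{cor:affine}
Let $\Phi$ satisfy Assumption \ref{ass}(ii). The equilibrium is essentially unique in every NCGSO with $\Phi_1=\Phi$ and affine demand elsewhere, whatever the number of producers, if and only if $\Phi$ is affine at positive prices.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{th:unique}. Conversely, Theorem \ref{th:sharp} shows that $\Phi$ is $q_\nu$-convex for all $\nu$. Since $q_\nu\to1$, it is convex at positive prices, and it is also concave.
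\end{proof}

\begin{example}\label{ex:quad}
For $\alpha,\beta,\gamma>0$, the function $\alpha-\beta s-\gamma[s]_+^2$ is $q_\nu$-convex exactly when $2\alpha\gamma\le(q_\nu-1)\beta^2$. For an instance that violates this, take two markets joined by a line of capacity 30, with
$$\Phi_1(s)=56-s-[s]_+^2\,,\qquad\Phi_2(s)=112-2s\,,$$
and three producers with cost $5w_1+46w_2+[19w_1+8w_2-187]_+^2/6$.

In one equilibrium, each producer sells $(9,2)$, the SO moves 25 units to market 2, and both prices are 50. In another, each sells $(10,0)$, the SO moves 29 units, and both prices are 54. Marginal revenue and marginal cost are both $(5,46)$ in the first case and $(24,54)$ in the second. All consumptions are positive, and both demands satisfy \eqref{harks}.
\end{example}

\section{Substitutable costs, loop flows, and arbitrary curvature}\label{sec:grid}
Theorem \ref{th:sharp} shows that the condition on the demand cannot be relaxed merely by fixing the topology, or merely by requiring pooled costs. We now restrict costs and networks together.

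\subsection{The substitution property}
We use the following form of gross substitutability.

\begin{definition}
A possibly set-valued map $T$ has the \emph{substitution property} if $v\in T(p)$ and $\tilde v\in T(\tilde p)$ imply
$$\tilde v(\mc U)\ge v(\mc U)\,,\qquad\mc U=\{j:\tilde p_j>p_j\}\,.$$
A cost $\Psi_i$ is \emph{substitutable} if its price-taking supply $\mu\mapsto\{v:\mu\in\partial\Psi_i(v)\}$ has this property.
\end{definition}

A polytope is a \emph{base polytope} if each of its edges is parallel to some vector $e_j-e_h$. These are the base polytopes of submodular functions \cite{F}, but we only use the description by edges.

\begin{lemma}\label{lem:subst}
\begin{enumerate}
\item[(i)] Pooled costs are substitutable.
\item[(ii)] If $\Psi_i$ is substitutable and the inverse demands are differentiable, then $S_i$ has the substitution property.
\item[(iii)] If $\mc R$ is a base polytope, then $\mc F$ has the substitution property.
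\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\mu\in\partial\Psi_i(v)$, $\tilde\mu\in\partial\Psi_i(\tilde v)$, $\mc U=\{j:\tilde\mu_j>\mu_j\}$, and $d=\tilde v-v$. Suppose that $d(\mc U)<0$, and pick $j$ in $\mc U$ with $d_j<0$. If $d_h>0$ for some $h\notin\mc U$, put $u=e_j-e_h$. Otherwise $\one\cdot d<0$, and we put $u=e_j$. In both cases $(\tilde\mu-\mu)\cdot u>0$.

For small $t>0$, the points $v-tu$ and $\tilde v+tu$ lie in $\mc A_i$. In passing from $(v,\tilde v)$ to these points, the two arguments of each convex summand of $\Psi_i$ either stay fixed or move toward each other by $t$. Hence
$$\Psi_i(v-tu)+\Psi_i(\tilde v+tu)\le\Psi_i(v)+\Psi_i(\tilde v)\,.$$
By the subgradient inequalities, the left side exceeds the right side by at least $t(\tilde\mu-\mu)\cdot u>0$. This is a contradiction.

(ii) Let $d=S_i(\tilde p)-S_i(p)$, and let $\mu$ and $\tilde\mu$ be the subgradients in \eqref{supply}. Put $\mc U=\{j:\tilde p_j>p_j\}$ and $\mc V=\{j:\tilde\mu_j>\mu_j\}$. Recall that $\beta_j$ is positive and nonincreasing. If $j\in\mc U$ and $d_j<0$, then $j\in\mc V$. If $j\notin\mc U$ and $d_j>0$, then $j\notin\mc V$. So $d\ge0$ on $\mc U\setminus\mc V$ and $d\le0$ on $\mc V\setminus\mc U$, which gives $d(\mc U)\ge d(\mc V)\ge0$.

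(iii) Let $\pi=\tilde p-p$ and $\mc U=\{j:\pi_j>0\}$. A vertex that maximizes $\pi\cdot r$ on a face of $\mc R$ also maximizes $r(\mc U)$ on that face. Indeed, each edge of the face leaves this vertex in a direction $e_j-e_h$ with $\pi_j\le\pi_h$, and then $j\in\mc U$ implies $h\in\mc U$. The same holds for minimizers.

Put $p(t)=p+t\pi$. As $\mc R$ has finitely many vertices, there are $0=t_0<\dots<t_N=1$ and vertices $r^1,\dots,r^N$ with $r^k\in\mc F(p(t))$ for all $t$ in $[t_{k-1},t_k]$. Then $r^k$ maximizes $\pi\cdot r$ on $\mc F(p(t_{k-1}))$ and minimizes it on $\mc F(p(t_k))$. It therefore does the same for $r(\mc U)$. For $r\in\mc F(p)$ and $\tilde r\in\mc F(\tilde p)$, we obtain
$$r(\mc U)\le r^1(\mc U)\le\dots\le r^N(\mc U)\le\tilde r(\mc U)\,.\qedhere$$
\end{proof}

The next lemma goes in the opposite direction. It builds two equilibria when the SO reduces its deliveries to a group of markets of one producer although all their prices rise.

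\begin{lemma}\label{lem:two}
Fix a market network. Let $r\in\mc F(p)$ and $r+\rho\in\mc F(p+\pi)$. Suppose that, for some producer $i$ and some $\mc U\subseteq\mc M_i$,
$$\rho(\mc U)<0\,,\qquad\pi_j>0\ \text{ for }j\in\mc U\,,\qquad\operatorname{sgn}\rho_j=-\operatorname{sgn}\pi_j\ \text{ for }j\notin\mc U\,.$$
Then there are pooled costs and differentiable inverse demands, satisfying Assumption \ref{ass}, for which the NCGSO has two equilibria with different prices.
\end{lemma}
\begin{proof}
Put $\zeta_j=\rho(\mc U)/|\mc U|$ for $j$ in $\mc U$, and $\zeta_j=\rho_j$ otherwise. The vector $d=\zeta-\rho$ is zero-sum and vanishes outside $\mc U$. By the sign conditions, there are $b_j>0$ with $\pi_j=-b_j\zeta_j$ for all $j$. Fix $g>0$ larger than $\pi_j-b_jd_j$ for all $j$ in $\mc U$. Then fix $T>\max_j|d_j|$ so large that
$$0<\eps_j:=\frac{g-\pi_j+b_jd_j}{2T+d_j}<b_j\,,\qquad j\in\mc U\,.$$

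In the first configuration, producer $i$ sells $v=T\sum_{j\in\mc U}e_j$ and the net imports are $r$. In the second, it sells $v+d$ and the net imports are $r+\rho$. The other producers sell nothing. The consumptions are $z=v+r$ and $z+\zeta$.

Let $\Phi_j(z_j)=p_j+\Lambda$, with $\Lambda$ to be chosen. For $j\notin\mc U$, let $\Phi_j$ be affine with slope $-b_j$. For $j\in\mc U$, where $\zeta_j<0$, let $-\Phi_j'$ equal $b_j-\eps_j$ up to $z_j+\zeta_j$, equal $b_j+\eps_j$ from $z_j$ on, and be affine in between. These functions are concave, strictly decreasing, and differentiable. The two price vectors are $p+\Lambda\one$ and $p+\pi+\Lambda\one$, so the SO plays a best response in both configurations.

In a market $j$ of $\mc U$, the first marginal revenue of producer $i$ is $\mu_j=p_j+\Lambda-(b_j+\eps_j)T$. The second is
$$p_j+\pi_j+\Lambda-(b_j-\eps_j)(T+d_j)=\mu_j+g\,.$$
Choose $\Lambda$ so that all $\mu_j$ and all $\Phi_j(0)$ are positive, and choose $\Gamma>0$ above all prices of the two configurations. Set
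$$\Psi_i(w)=\sum_{j\in\mc U}\mu_jw_j+\Gamma\sum_{j\notin\mc U}w_j+g\,[\one\cdot(w-v)]_+\,,$$
and give the other producers the cost $\Gamma\,\one\cdot w$. Since $\one\cdot d=0$, the last term of $\Psi_i$ has subgradient $0$ at $v$ and $g\one$ at $v+d$. Every market with cost coefficient $\Gamma$ has zero sales and a price below $\Gamma$. So all marginal revenue vectors are subgradients, and Lemma \ref{lem:foc} applies.
\end{proof}

\subsection{Grids that guarantee uniqueness}
\begin{theorem}\label{th:base}
For a grid $(B,c^-,c^+,H)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mc R$ is a base polytope;
\item[(ii)] the equilibrium is essentially unique in every NCGSO on this grid that satisfies Assumption \ref{ass} and has differentiable inverse demands and substitutable costs;
\item[(iii)] the same holds for those games that have a single producer, with a pooled cost and access to all markets.
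\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and suppose that two equilibria have different prices $p$ and $\tilde p$. After exchanging them if necessary, $\mc U=\{j:\tilde p_j>p_j\}$ is nonempty. Consumption in $\mc U$ is strictly lower at $\tilde p$. By Lemmas \ref{lem:prices} and \ref{lem:subst}, neither the total sales of any producer in $\mc U$ nor the total net imports of $\mc U$ are lower. This contradiction and Lemma \ref{lem:prices} prove (ii). By Lemma \ref{lem:subst}(i), (ii) implies (iii).

Suppose that (i) fails. Then $\mc R$ has an edge $[r,r+\rho]$ such that the zero-sum vector $\rho$ has at least three nonzero entries. Exchanging the endpoints if necessary, we may assume that at least two entries are positive. Let $\rho_a$ be one of them, and put $\mc U=\{a\}\cup\{j:\rho_j<0\}$. Then $\rho(\mc U)<0$. Define
$$\pi_j=-\rho_j\ \text{ for }j\ne a\,,\qquad\pi_a=\frac1{\rho_a}\sum_{j\ne a}\rho_j^2\,,$$
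so that $\pi\cdot\rho=0$. Choose $p$ with $\mc F(p)=[r,r+\rho]$. After multiplying $p$ by a large constant, we also have $\mc F(p+\pi)=[r,r+\rho]$. Lemma \ref{lem:two} shows that (iii) fails.
\end{proof}

\begin{corollary}
Every NCGSO with $H=I$, differentiable inverse demands, and substitutable costs has an essentially unique equilibrium under Assumption \ref{ass}.
\end{corollary}
\begin{proof}
If $H=I$, then $\mc R$ is a sum of segments parallel to the columns of $B$. Each edge of such a sum is parallel to one of the segments.
\end{proof}

\subsection{DC load flow}
Under DC load flow, uniqueness can hold even if $\mc R$ is not a base polytope, depending on where the producers sell. The blocks of $\mc G$ are its bridges and its maximal 2-connected subgraphs with at least three nodes. We call the latter \emph{meshes}. A \emph{radial area} is a connected component of the graph on $\mc M$ whose edges are the bridges of $\mc G$. Two markets lie in the same radial area exactly when $\mc G$ contains a single path between them.

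\begin{theorem}\label{th:dc}
Fix $A$, $B$, and the susceptances of a DC load flow. The following are equivalent:
\begin{enumerate}
\item[(i)] each set $\mc M_i$ is contained in one radial area;
\item[(ii)] the equilibrium is essentially unique for all capacities, all differentiable inverse demands, and all substitutable costs satisfying Assumption \ref{ass};
\item[(iii)] the same holds for positive symmetric capacities and pooled costs.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Each cycle of links lies within one block, so the constraints on the flow do not couple different blocks. Hence $\mc R=\sum_K\mc R_K$, where $\mc R_K$ is the set of net imports generated by the feasible flows of block $K$. Its elements vanish outside $K$. If $K$ is a bridge $\{j,h\}$, then $\mc R_K$ is a point or a segment parallel to $e_j-e_h$, hence a base polytope.

Suppose that two equilibria have prices $p$ and $\tilde p$ with $\pi=\tilde p-p\ne0$. Write their net imports as $\sum_Kr^K$ and $\sum_K\tilde r^K$, with summands in $\mc R_K$. These summands maximize $p\cdot r$ and $\tilde p\cdot r$, respectively, over $\mc R_K$. Thus $\rho^K=\tilde r^K-r^K$ satisfies
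\begin{equation}\label{block}
\sum_{j\in K}\pi_j\rho^K_j\ge0\,.
\end{equation}

The incidence graph of markets and blocks is a tree. Contract each radial area, together with its bridges, to a single node. The result is a tree whose nodes are the radial areas and the meshes. It has one edge $(K,j)$ for each mesh $K$ and market $j$ in $K$, joining $K$ to the area of $j$. Orient this edge toward $K$ if $\pi_j\rho^K_j<0$, and away from $K$ if $\pi_j\rho^K_j>0$.

We claim that an area on which $\pi$ is not identically zero has an outgoing edge. Exchanging the equilibria does not change the orientations. So we may assume that the set $\mc U$ of markets of the area with $\pi_j>0$ is nonempty. Consumption in $\mc U$ is strictly lower at $\tilde p$. By (i), each producer and each bridge lies entirely inside or entirely outside the area. Those outside deliver nothing to $\mc U$. By Lemmas \ref{lem:prices} and \ref{lem:subst}, those inside do not reduce their total delivery to $\mc U$. Hence $\rho^K_j<0$ for some mesh $K$ and some $j$ in $\mc U$, which proves the claim.

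It follows that at least one edge is oriented, and that an area with an incoming edge has an outgoing edge. By \eqref{block}, a mesh with an incoming edge also has an outgoing edge. We can therefore follow oriented edges forever, without ever reversing a step. This is impossible in a finite tree. So $\pi=0$, and (ii) follows from Lemma \ref{lem:prices}. By Lemma \ref{lem:subst}(i), (ii) implies (iii).

Suppose now that (i) fails, say because markets 1 and 2 of $\mc M_i$ lie in different areas. A path from 1 to 2 then uses an edge of some mesh $K$. Let $a$ and $a^*\ne a$ be its first and last nodes in $K$. Since $K$ is 2-connected, $a$ has a neighbor $o\ne a^*$ in $K$. Let $k$ be a link joining $a$ and $o$, and put $\theta=L^\dagger(e_a-e_o)$.

The vector $\theta$ is harmonic outside $\{a,o\}$, and $\theta_a>\theta_o$. Hence $\theta_j=\theta_o+(\theta_a-\theta_o)P_j$, where $P_j$ is the probability that the random walk from $j$, with link weights $D$, reaches $a$ before $o$ \cite{DS}. Every path from market 1 to the block $K$ enters it at $a$, so $P_1=1$. Market 2 is joined to $a^*$ by a path that meets $K$ only there. By 2-connectivity, $a^*$ is joined to each of $a$ and $o$ by a path avoiding the other. So $0<P_2<1$, and
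$$\theta_1>\theta_2>\theta_o\,.$$

Choose $t$ with $\theta_o<t<\theta_2$, and put $\pi=\theta-t\one$ and $\mc U=\{1,2\}$. Set $\rho_j=-\pi_j$ for $j\notin\{1,2,o\}$, and take $\rho_o>0$ so large that $\rho(\mc M\setminus\mc U)>0$. Since $\theta_1\ne\theta_2$, we can choose $\rho_1$ and $\rho_2$ such that $\one\cdot\rho=\theta\cdot\rho=0$. Then $\rho(\mc U)<0$, and the sign conditions of Lemma \ref{lem:two} hold.

Finally, take a zero-sum vector $r$ with $\theta\cdot r>0$. Give link $k$ the capacity $D_{kk}\,\theta\cdot r$ in both directions, and give the other links large symmetric capacities. By \eqref{dcflow}, both $r$ and $r+\rho$ are feasible and lie in $\mc F(\theta)=\mc F(\pi)$. Lemma \ref{lem:two}, applied with $p=0$, shows that (iii) fails.
\end{proof}

\section{Conclusion}\label{sec:end}
For Walrasian welfare and convex, strictly increasing costs, we have extended the uniqueness theorem of \cite{CFMV} from affine demand to concave, $q_\nu$-convex demand, where $\nu$ bounds the number of producers with non-separable costs per market. No larger class of concave demands gives the same guarantee. For substitutable costs and differentiable concave demands, we have characterized the networks on which curvature is irrelevant.

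Under DC load flow, Theorem \ref{th:dc} detects when some curvature bound is needed, and Theorem \ref{th:sharp}(ii) shows that the worst case is again $q_\nu$. The best bound for a given meshed grid with given susceptances and substitutable costs remains open.

\end{document}
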